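\documentclass[12pt, parskip=half]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\setkomafont{sectioning}{\normalfont\normalcolor\bfseries}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PS}{\mathcal{P}(\mathcal{S})}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Sgn}{Sgn}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator*{\argmax}{argmax}

\title{When Does Monotonicity Make the Myopic Adjustment Process Converge?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{A Classification of Constant Irreducible Transition Rates}

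\begin{document}
\maketitle

\begin{abstract}
We determine the transition rates for which Lasry--Lions monotonicity guarantees that Neumann's myopic adjustment process converges. We consider discounted mean field games with finitely many states and actions and with separable rewards. The rates do not depend on the population and are irreducible under every stationary strategy. The answer is an eigenvector condition: whenever two deterministic strategies differ in one state, the difference of the corresponding rows of their generators must be zero or a left eigenvector of these generators. If this holds, then for every Lipschitz monotone coupling all trajectories approach the set of stationary equilibria, exponentially fast under strong monotonicity. If it fails, then there is a game with a strongly concave quadratic potential and a unique stationary equilibrium in which, from almost every initial distribution, no trajectory converges. This is so for every discount rate in $(0,1)$, although for small discount rates all dynamic equilibria converge. The same condition is necessary and sufficient for uniqueness of trajectories, and for uniqueness of the equilibrium distribution, to hold for all smooth strongly concave potentials.
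\end{abstract}

\section{Introduction}

In the theory of mean field games \citep{LasryLions, Huang} the most common structural hypothesis is the monotonicity condition of Lasry and Lions, which says that agents dislike crowds. It yields uniqueness of dynamic equilibria, and it makes fictitious play converge when the game is repeated \citep{Hadikhanloo, Perrin}. Its static counterpart defines the stable games of \citet{HofbauerSandholm}, in which the best response dynamics converge globally.

For games with finite state and action space \citep{Doncel, NeumannStationary} that are played only once, \citet{NeumannMyopic} proposed the myopic adjustment process. At each instant the agents use a strategy that would be optimal if the population distribution never changed again. The result is a differential inclusion whose rest points are the stationary equilibria. Neumann proved local convergence to equilibria with a unique optimal strategy, and a global result for two strategies under sign conditions on the indifference surface; see also the journal version \citep{NeumannJournal}. \citet{LiWangCourcoubetis} recently proved global convergence, under a tie-breaking rule, for a ride-hailing game with three locations, and they found a periodic orbit caused by ties on an open set. Their convergence argument is planar. For diffusions, \citet{Mouzouni} obtained local convergence of a similar process for monotone couplings and a quadratic Hamiltonian.

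Monotonicity concerns the rewards, whereas a myopic agent also has to work out how a present action affects his future states. This depends on the transition rates. We therefore ask: \emph{for which transition rates does the myopic adjustment process converge in every monotone game?} To our knowledge this question has not been studied. We answer it for separable rewards and for rates that are independent of the population and irreducible under every strategy. These assumptions are in force throughout.

The answer depends on one integer, which we call the order of the rates. Order one means that the effect of a brief deviation on the law of an agent fades without changing its shape. In this case we prove global convergence to the set of stationary equilibria for every Lipschitz monotone coupling, with an exponential rate if the coupling is strongly monotone. The numbers of states and actions are arbitrary, the equilibria may be mixed, and neither a potential nor a tie-breaking rule is needed.

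For all rates of order $n\ge2$ we construct a game with a strongly concave quadratic potential whose unique stationary equilibrium is missed from almost every initial distribution. For small discount rates all dynamic equilibria of this game converge, so the failure is caused by myopia. We also show that, for suitable strongly concave potentials, the process reproduces any smooth autonomous scalar differential equation of order $n-1$ on a bounded set, up to a change of time scale. Generic rates on $S$ states with at least two actions have order $S-1$.

Several ideas come from elsewhere. Our Lyapunov functions extend the payoff gap used by \citet{HofbauerSandholm}, and we combine them by the passivity argument of \citet{FoxShamma}. One case leads to strategy-dependent revision rates, which \citet{KaraMartins} studied for pairwise comparison dynamics. The counterexamples use the classical link between sliding motions of a relay system and the zeros of its transfer function \citep[see][]{Johansson}. The result on arbitrary differential equations is in the spirit of the indeterminacy theorem of \citet{BoldrinMontrucchio} for optimal growth.

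Section \ref{sec:model} recalls the model and the process. Section \ref{sec:order} defines the order and states the classification. Section \ref{sec:conv} treats rates of order one and Section \ref{sec:nonconv} treats rates of higher order. A mixing estimate is proved in the appendix.

\section{The Myopic Adjustment Process in Monotone Games}
\label{sec:model}

Let $\mathcal{S}$ be a set of $S\ge2$ states, $\mathcal{A}$ a finite set of actions and $\beta\in(0,1)$ the discount rate. Distributions $m\in\PS$ and the unit vectors $e_i$ are rows, while rewards and values are columns. We write $T=\{x\in\R^S:\sum_jx_j=0\}$ for the row vectors tangent to $\PS$. Null sets refer to the $(S-1)$-dimensional Lebesgue measure on $\PS$.

An agent who uses action $a$ in state $i$ jumps to $j\neq i$ at the constant rate $Q_{ija}\ge0$. The entry $Q_{iia}$ is chosen such that the row $Q_{ia}:=(Q_{ija})_{j\in\mathcal{S}}$ lies in $T$. A stationary strategy $\pi=(\pi_{ia})$ gives the generator $Q^\pi$ with rows $Q_i^\pi=\sum_a\pi_{ia}Q_{ia}$. The set of deterministic stationary strategies $d:\mathcal{S}\to\mathcal{A}$ is $D^s$.

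\begin{assumption}
\label{ass}
The generator $Q^d$ is irreducible for every $d\in D^s$.
\end{assumption}

Then every $Q^\pi$ is irreducible. Its invariant distribution is strictly positive, and the eigenvalues of $x\mapsto xQ^\pi$ on $T$ have negative real parts. We fix $\lambda_*>0$ such that these real parts are at most $-\lambda_*$ for all $d\in D^s$.

The rewards are separable, that is
\[
r_{ia}(m)=\rho_{ia}+f_i(m)
\]
with real numbers $\rho_{ia}$ and a continuous coupling $f:\PS\to\R^S$. The coupling is \emph{monotone} if
\[
(m-m')\big(f(m)-f(m')\big)\le0\qquad\text{for all }m,m'\in\PS.
\]
It is \emph{strictly monotone} if the inequality is strict for $m\neq m'$, and \emph{strongly monotone} if the left side is at most $-c\|m-m'\|^2$ for some $c>0$. We call the game \emph{regular} if $f=\nabla U$ for a smooth function $U:\R^S\to\R$ whose Hessian is negative definite at each point of $\PS$. Regular games have Lipschitz and strongly monotone couplings.

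If the population is frozen at $m$, the value $V^*(m)$ is the unique solution $V$ of
\begin{equation}
\label{eq:bellman}
\beta V_i=f_i(m)+\max_{a\in\mathcal{A}}\{\rho_{ia}+Q_{ia}V\},\qquad i\in\mathcal{S}.
\end{equation}
Let $O_i(m)$ be the set of maximizers. A stationary strategy $\pi$ is \emph{optimal for $m$} if each $\pi_i$ is supported on $O_i(m)$. A \emph{trajectory} of the myopic adjustment process is an absolutely continuous function $m:[0,\infty)\to\PS$ with
\begin{equation}
\label{eq:process}
\dot m(t)\in\{m(t)Q^\pi:\pi\text{ is optimal for }m(t)\}\qquad\text{for almost all }t.
\end{equation}
By measurable selection, $\dot m(t)=m(t)Q^{\pi(t)}$ almost everywhere for a measurable family of strategies $\pi(t)$ that are optimal for $m(t)$.

A \emph{stationary equilibrium} is a pair $(\bar m,\bar\pi)$ such that $\bar\pi$ is optimal for $\bar m$ and $\bar mQ^{\bar\pi}=0$. We denote the set of equilibrium distributions by $\mathcal{E}$. It is non-empty \citep{NeumannStationary}, and at least one trajectory starts from every initial distribution \citep[Theorem 3.2]{NeumannMyopic}. A \emph{dynamic equilibrium} is a flow $m(\cdot)$ together with a time-dependent strategy that generates this flow and maximizes the expected discounted reward against it, for the initial law $m(0)$.

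We will need the following consequence of Assumption \ref{ass}, whose proof is in Appendix \ref{app}.

\begin{lemma}
\label{lem:mixing}
There are $C,\gamma>0$ such that, for every measurable family of strategies $\pi(t)$, every solution of $\dot x=xQ^{\pi(t)}$ in $T$ satisfies $\|x(t)\|\le Ce^{-\gamma(t-s)}\|x(s)\|$ for $s\le t$.
\end{lemma}

\section{The Order of the Transition Rates}
\label{sec:order}

Suppose that an agent follows $d\in D^s$, except that for a short moment he uses action $b$ in state $i$. To first order, his law $t$ time units later changes by a multiple of $ve^{tQ^d}$, where $v=Q_{ib}-Q_{id(i)}$. We count the dimensions that this response explores.

\begin{definition}
A \emph{switch} is a triple $(d,i,b)\in D^s\times\mathcal{S}\times\mathcal{A}$ with $v:=Q_{ib}-Q_{id(i)}\neq0$. Its \emph{order} is the dimension of $\spn\{v(Q^d)^k:k\ge0\}$. The \emph{order of the rates} is the largest order of a switch, and it is zero if there is no switch.
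\end{definition}

Thus a switch has order one if and only if $v$ is a left eigenvector of $Q^d$. Our main result is the following.

\begin{theorem}
\label{thm:main}
Fix rates satisfying Assumption \ref{ass} and a discount rate $\beta\in(0,1)$. The following statements are equivalent.
\begin{itemize}
\item[(i)] The rates have order at most one.
\item[(ii)] For every $\rho$ and every Lipschitz monotone $f$, all trajectories satisfy $\operatorname{dist}(m(t),\mathcal{E})\to0$.
\item[(iii)] In every regular game, the set of initial distributions from which some trajectory satisfies $\operatorname{dist}(m(t),\mathcal{E})\to0$ is not a null set.
\item[(iv)] In every regular game, exactly one trajectory starts from each initial distribution.
\item[(v)] Every regular game has exactly one equilibrium distribution.
\end{itemize}
\end{theorem}

Theorem \ref{thm:conv} shows that (i) implies (ii), (iv) and (v), and (ii) clearly implies (iii). If (i) fails, then (iii) and (iv) fail by Theorem \ref{thm:nonconv}, and (v) fails by Theorem \ref{thm:any}.

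\begin{remark}
Condition (i) does not involve $\beta$, and it can be checked without running through $D^s$. Indeed, $vQ^d=\sum_jv_jQ_{jd(j)}$ is additive over the states. For given $i$, $d(i)$ and $b$ it therefore suffices to test one strategy and its modifications in a single state $j\neq i$.

The order is at most $\dim T=S-1$, so (i) always holds for two states. If there are at least two actions, the order equals $S-1$ outside a proper algebraic subset of the rates. To see this, note that a smaller order forces certain minors to vanish. They do not vanish identically, as the pure birth chain with $v=e_2-e_1$ shows.
\end{remark}

\begin{example}
\label{ex:providers}
Let $\mathcal{A}=\{1,\dots,A\}$ be a set of providers and $\mathcal{S}=\{0,1,\dots,A\}$. An unconnected customer, in state $0$, who applies to provider $a$ moves to state $a$ at rate $\mu_a>0$. A connection with provider $a$ ends at rate $\nu_a>0$, and the customer then returns to $0$. In addition, each state is left for each other state at rate $\epsilon>0$. For $d(0)=a$ and $v=\mu_b(e_b-e_0)-\mu_a(e_a-e_0)$ we compute
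\[
vQ^d=-(\nu_b+\epsilon S)\,v+(\mu_a+\nu_a-\mu_b-\nu_b)\,\mu_a(e_a-e_0).
\]
Hence monotonicity guarantees convergence in this market if and only if $\mu_a+\nu_a$ is the same for all providers.
\end{example}

\section{Global Convergence for Rates of Order One}
\label{sec:conv}

In this section the rates have order at most one. We fix a game and a stationary equilibrium $(\bar m,\bar\pi)$.

\begin{theorem}
\label{thm:conv}
Let the rates satisfy Assumption \ref{ass} and have order at most one, and let $f$ be Lipschitz and monotone.
\begin{itemize}
\item[(i)] Every trajectory satisfies $\operatorname{dist}(m(t),\mathcal{E})\to0$.
\item[(ii)] There are $C_1,C_2>0$ such that every trajectory satisfies
\[
0\le(m(t)-\bar m)\big(f(\bar m)-f(m(t))\big)\le C_1e^{-C_2t}\qquad\text{for all }t\ge0.
\]
In particular, if $f$ is strictly monotone, then $\mathcal{E}=\{\bar m\}$ and $m(t)\to\bar m$. If $f$ is strongly monotone, the convergence is exponentially fast.
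\item[(iii)] If the game is regular, exactly one trajectory starts from each initial distribution.
\end{itemize}
\end{theorem}

The proof has three steps. We first divide the states in which the action matters into blocks that interact only through $f$. We then describe the optimal actions within a block. Finally we construct for each block a function that measures its distance from equilibrium, and monotonicity shows that the sum of these functions decays.

Let $W_i=\spn\{Q_{ib}-Q_{ia}:a,b\in\mathcal{A}\}\subseteq T$, and call the state $i$ \emph{active} if $W_i\neq\{0\}$.

\begin{lemma}
\label{lem:structure}
\begin{itemize}
\item[(i)] We have $W_iQ^\pi\subseteq W_i$ for all $i$ and $\pi$.
\item[(ii)] If $i\neq j$ are active and some $u\in W_i$ has $u_j\neq0$, then $W_i=W_j$, and this space is a line.
\item[(iii)] If $\dim W_i\ge2$, there is $\kappa\in\R$ such that the numbers $\ell_b:=\kappa+Q_{iib}$ satisfy $\ell_b\ge\lambda_*$ and
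\begin{equation}
\label{eq:ell}
(Q_{ib}-Q_{ia})Q^d=-\ell_b(Q_{ib}-Q_{ia})\qquad\text{whenever }d(i)=a.
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
Write $v_{ab}=Q_{ib}-Q_{ia}$.

(i) For $d\in D^s$ the non-zero vectors $v_{d(i)b}$ span $W_i$ and are eigenvectors of $Q^d$. Every $Q^\pi$ is a convex combination of the matrices $Q^d$.

(ii) Choose $a,b$ such that $v=v_{ab}$ has $v_j\neq0$. If $d$ and $d'$ differ only at $j$ and $d(i)=a$, then
\[
v_j(Q_{jd'(j)}-Q_{jd(j)})=vQ^{d'}-vQ^d\in\R v.
\]
Hence $W_j=\R v$. For any action $c$, one of $v_{ac}$ and $v_{bc}$ has a non-zero $j$-th entry, and by the same argument it spans $W_j$. In both cases $v_{ac}\in\R v$. Thus $W_i=\R v$.

(iii) By (ii), the vectors $u\in W_i$ vanish at all other active states. So $uQ^d$ depends only on $a=d(i)$. Denoting it by $uQ^{(a)}$, we have
\begin{equation}
\label{eq:change}
uQ^{(b)}=uQ^{(a)}+u_iv_{ab}.
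\end{equation}
For $v_{ab}\neq0$ define $\kappa_{ab}$ by $v_{ab}Q^{(a)}=-(\kappa_{ab}+Q_{iib})v_{ab}$. Taking $u=v_{ab}$ in \eqref{eq:change} gives $\kappa_{ba}=\kappa_{ab}$. If $v_{ab}$ and $v_{ac}$ are linearly independent, then $u=v_{bc}=v_{ac}-v_{ab}$ gives
\[
v_{bc}Q^{(b)}=-(\kappa_{ac}+Q_{iic})v_{ac}+(\kappa_{ab}+Q_{iic})v_{ab}.
\]
This is a multiple of $v_{ac}-v_{ab}$, so $\kappa_{ab}=\kappa_{ac}$. If $v_{ab}$ and $v_{ac}$ are non-zero and parallel, we reach the same conclusion by comparing both with some $v_{ac'}$ outside their span. Hence $\kappa_{ab}=\kappa_a$ depends only on $a$. By symmetry $\kappa_a=\kappa_b$ whenever $Q_{ia}\neq Q_{ib}$, and since not all rows are equal, all $\kappa_a$ have a common value $\kappa$. Finally, for each $b$ there is an $a$ with $v_{ab}\neq0$. So $-\ell_b$ is an eigenvalue of some $Q^d$ on $T$, and $\ell_b\ge\lambda_*$.
\end{proof}

We partition the active states into \emph{blocks}. A state $i$ with $\dim W_i\ge2$ forms a \emph{branching block} on its own. All states with the same one-dimensional space $W_i$ form a \emph{line block}. Let $W_B$ be the space belonging to the block $B$. By Lemma \ref{lem:structure}(ii),
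\begin{equation}
\label{eq:vanish}
\text{the vectors in $W_B$ vanish at all active states outside $B$.}
\end{equation}
Put $\rho_j^*=\max_a\rho_{ja}$. For a branching block $\{i\}$ define
\[
G_b(m)=(\beta+\ell_b)\rho_{ib}+\sum_{j\neq i}Q_{ijb}\rho^*_j+Q_{ib}f(m),\qquad b\in\mathcal{A}.
\]
For a line block $B$ with $W_B=\R u$, define $\bar\lambda$ by $uQ^{\bar\pi}=-\bar\lambda u$, and for $i\in B$ define $\theta_{ia}$ by $Q_{ia}-Q_i^{\bar\pi}=\theta_{ia}u$. For $p\in\R$ put
\[
H_i(p)=\max_a\{\rho_{ia}+\theta_{ia}p\},\qquad
Y(p)=(\beta+\bar\lambda)p-\sum_{i\in B}u_iH_i(p)-\sum_{j\notin B}u_j\rho_j^*.
\]
By \eqref{eq:vanish}, the eigenvalue of $Q^d$ for the eigenvector $u$ is $-\bar\lambda+\sum_{i\in B}u_i\theta_{id(i)}$. Therefore, outside the finitely many kinks of the functions $H_i$,
\begin{equation}
\label{eq:lambda}
\lambda(p):=\bar\lambda-\sum_{i\in B}u_iH_i'(p)\ge\lambda_*.
\end{equation}
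In particular, $Y$ is an increasing piecewise linear bijection of $\R$.

\begin{lemma}
\label{lem:optimal}
In a branching block, $O_i(m)=\argmax_bG_b(m)$. In a line block, $O_i(m)=\argmax_a\{\rho_{ia}+\theta_{ia}p\}$ with $p=Y^{-1}(uf(m))$. Consequently, for every state $i$,
\begin{equation}
\label{eq:supply}
(Q_{ia}-Q_{ia'})\big(f(m)-f(m')\big)\ge0\qquad\text{for all }a\in O_i(m),\ a'\in O_i(m').
\end{equation}
\end{lemma}

\begin{proof}
Write $V=V^*(m)$. Let $\{i\}$ be a branching block, let $d\in D^s$ be optimal for $m$ and put $a=d(i)$. Then $(\beta I-Q^d)V=(\rho_{jd(j)})_j+f(m)$, and $\rho_{jd(j)}=\rho_j^*$ at inactive states. We multiply this equation by $Q_{ib}-Q_{ia}$, whose $i$-th entry is $\ell_b-\ell_a$. Using \eqref{eq:ell} and \eqref{eq:vanish} we obtain
\[
(\beta+\ell_b)\big(\rho_{ib}-\rho_{ia}+(Q_{ib}-Q_{ia})V\big)=G_b(m)-G_a(m).
\]
The left side is non-positive and vanishes exactly for $b\in O_i(m)$. This proves the first claim.

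For a line block, write \eqref{eq:bellman} as
\[
\beta V_j-Q_j^{\bar\pi}V=f_j(m)+\max_a\{\rho_{ja}+(Q_{ja}-Q_j^{\bar\pi})V\}.
\]
Multiplying by $u_j$ and summing gives $Y(uV)=uf(m)$, again by \eqref{eq:vanish}. The second claim follows.

In a branching block, \eqref{eq:supply} is the sum of the inequalities $G_a(m)\ge G_{a'}(m)$ and $G_{a'}(m')\ge G_a(m')$. In a line block the same argument gives $(\theta_{ia}-\theta_{ia'})(p-p')\ge0$, and $Y$ is increasing. At inactive states there is nothing to prove.
\end{proof}

From now on let $f$ be Lipschitz. Fix a trajectory with $\dot m=mQ^{\pi(t)}$ and put $h(t)=f(m(t))$. The letter $C$ denotes constants that depend on the game but not on the trajectory. For a block $B$ and $x\in W_B$ define
\[
\Phi_B(x,\pi)=xQ^\pi+\sum_{i\in B}\bar m_i(Q_i^\pi-Q_i^{\bar\pi})\in W_B.
\]
By \eqref{eq:vanish}, this depends on $\pi$ only through $(\pi_i)_{i\in B}$. Since $\bar mQ^{\bar\pi}=0$, any vectors $x_B\in W_B$ satisfy
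\begin{equation}
\label{eq:sum}
\Big(\bar m+\sum_Bx_B\Big)Q^\pi=\sum_B\Phi_B(x_B,\pi).
\end{equation}
Let $x_B(t)\in W_B$ solve $\dot x_B=\Phi_B(x_B,\pi(t))$ with $x_B(0)=0$, and put $\hat m=\bar m+\sum_Bx_B$. By \eqref{eq:sum}, $\hat m(t)$ is the law of an agent who starts with law $\bar m$ and uses the strategies $\pi(t)$. In particular $\hat m(t)\in\PS$. Lemma \ref{lem:mixing} shows that $\|x_B(t)\|\le C$ and
\begin{equation}
\label{eq:shadow}
\|m(t)-\hat m(t)\|+\|\dot m(t)-\dot{\hat m}(t)\|\le Ce^{-\gamma t}\qquad\text{for almost all }t.
\end{equation}

\begin{lemma}
\label{lem:storage}
For every block $B$ there is a Lipschitz function $L_B:[0,\infty)\to[0,C]$ with the following properties.
\begin{itemize}
\item[(a)] $\dot L_B\le\dot x_B\dot h-\lambda_*L_B$ almost everywhere.
\item[(b)] $\lambda_*\,x_B(t)\big(f(\bar m)-h(t)\big)\le L_B(t)$ for all $t$.
\item[(c)] If $L_B(t_k)\to0$, $m(t_k)\to m^*$ and $x_B(t_k)\to x_B^*$, then $\Phi_B(x_B^*,\pi)=0$ for some $\pi$ that is optimal for $m^*$.
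\end{itemize}
\end{lemma}

\begin{proof}
\emph{Branching blocks.} Let $B=\{i\}$ and $\bar\alpha_b=\bar m_i\bar\pi_{ib}/\ell_b$. Let $\alpha(t)$ solve
\[
\dot\alpha_b=-\ell_b\alpha_b+\pi_{ib}(t)\sum_c\ell_c\alpha_c,\qquad\alpha(0)=\bar\alpha.
\]
Then $\alpha\ge0$, and $\sum_b\alpha_b=\sum_b\bar\alpha_b>0$. For any vector $\alpha$ with this sum put $X(\alpha)=\sum_b(\alpha_b-\bar\alpha_b)Q_{ib}$. For each action $a$ we have $X(\alpha)=\sum_b(\alpha_b-\bar\alpha_b)(Q_{ib}-Q_{ia})\in W_B$. Applying \eqref{eq:ell} and averaging over $a$ with the weights $\pi_{ia}$ yields
\[
X(\alpha)Q^\pi=\sum_b\ell_b(\alpha_b-\bar\alpha_b)(Q_i^\pi-Q_{ib}).
\]
Since $\ell_b\bar\alpha_b=\bar m_i\bar\pi_{ib}$, it follows that
\begin{equation}
\label{eq:lift}
\Phi_B(X(\alpha),\pi)=\sum_b\ell_b\alpha_b(Q_i^\pi-Q_{ib}).
\end{equation}
For $\alpha=\alpha(t)$ and $\pi=\pi(t)$ the right side equals $\sum_b\dot\alpha_bQ_{ib}$. Hence $x_B(t)=X(\alpha(t))$.

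Write $G_b=G_b(m(t))$ and $G_*=\max_bG_b$, and define
\[
L_B=\sum_b\ell_b\alpha_b(G_*-G_b).
\]
Consider a time $t>0$ at which all these functions are differentiable. If $\pi_{ia}(t)>0$, then the non-negative function $G_*-G_a$ vanishes at $t$, and so does its derivative. Thus $\dot G_*=Q_i^{\pi(t)}\dot h$, and by \eqref{eq:lift}
\[
\dot L_B=-\sum_b\ell_b^2\alpha_b(G_*-G_b)+\sum_b\ell_b\alpha_b\big(Q_i^{\pi(t)}-Q_{ib}\big)\dot h\le-\lambda_*L_B+\dot x_B\dot h.
\]
This is (a). The vector $\bar\alpha$ is supported on the maximizers of $b\mapsto G_b(\bar m)$ and has the same sum as $\alpha$. Therefore
\begin{align*}
x_B\big(f(\bar m)-h\big)&=\sum_b(\alpha_b-\bar\alpha_b)G_b(\bar m)+\sum_b(\alpha_b-\bar\alpha_b)(G_*-G_b)\\
&\le\sum_b\alpha_b(G_*-G_b),
\end{align*}
which gives (b). In (c) we may assume that $\alpha(t_k)\to\alpha^*$. Then $x_B^*=X(\alpha^*)$, and $\alpha^*$ is supported on $O_i(m^*)$. If we choose $\pi_{ib}$ proportional to $\ell_b\alpha_b^*$, the right side of \eqref{eq:lift} vanishes.

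\emph{Line blocks.} Write $x_B=\xi u$, $y=uh$ and $\bar y=uf(\bar m)$. Call $\xi\in\R$ admissible if $\bar m_i+\xi u_i\ge0$ for all $i\in B$. Every $\xi(t)$ is admissible, because $\bar m_i+\xi(t)u_i=\hat m_i(t)$ by \eqref{eq:vanish}. We have
\[
\Phi_B(\xi u,\pi)=\Big(\sum_{i\in B}(\bar m_i+\xi u_i)\sum_a\pi_{ia}\theta_{ia}-\bar\lambda\xi\Big)u.
\]
Define
\[
\Psi(\xi,y)=\int_{\bar y}^y\Big(\sum_{i\in B}(\bar m_i+\xi u_i)H_i'\big(Y^{-1}(\eta)\big)-\bar\lambda\xi\Big)\dd\eta.
\]
For admissible $\xi$ the integrand is a non-decreasing step function, so $\Psi(\xi,\cdot)$ is convex. By Lemma \ref{lem:optimal}, as $\pi$ ranges over the strategies that are optimal for $m$, the numbers $\sum_a\pi_{ia}\theta_{ia}$ range independently over the subdifferentials $\partial H_i(Y^{-1}(uf(m)))$. Hence
\begin{equation}
\label{eq:subdiff}
\{\Phi_B(\xi u,\pi):\pi\text{ is optimal for }m\}=\partial_y\Psi\big(\xi,uf(m)\big)\,u
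\end{equation}
for all admissible $\xi$ and all $m\in\PS$. Moreover,
\[
\Psi(\xi,y)=\Psi(0,y)-\xi\Lambda(y),\qquad\text{where }\Lambda(y)=\int_{\bar y}^y\lambda\big(Y^{-1}(\eta)\big)\dd\eta.
\]
By \eqref{eq:lambda}, all difference quotients of $\Lambda$ are at least $\lambda_*$.

Let $J$ be a compact interval whose interior contains $uf(\PS)$, and define
\[
L_B(t)=\Psi(\xi(t),y(t))-\min_{y'\in J}\Psi(\xi(t),y').
\]
This function is non-negative, bounded and Lipschitz. For almost all $t>0$ the functions $\xi$, $y$, $\Psi(0,y(\cdot))$, $\Lambda(y(\cdot))$ and $L_B$ are differentiable at $t$, and $\dot\xi(t)\in\partial_y\Psi(\xi(t),y(t))$ by \eqref{eq:subdiff}. Fix such a $t$ and a minimizer $y'$ at time $t$. The two functions
\[
s\mapsto L_B(s)-\Psi(\xi(s),y(s))+\Psi(\xi(s),y'),\qquad
s\mapsto\Psi(\xi(t),y(s))-\dot\xi(t)y(s)
\]
are minimal at $s=t$, so their derivatives vanish there. This gives
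\[
\dot L_B=\dot\xi\dot y-\dot\xi\big(\Lambda(y)-\Lambda(y')\big)=\dot x_B\dot h-\ell\,\dot\xi(y-y')
\]
for some $\ell\ge\lambda_*$. By convexity $\dot\xi(y-y')\ge\Psi(\xi,y)-\Psi(\xi,y')=L_B\ge0$, and (a) follows.

Since $\Phi_B(0,\bar\pi)=0$, equation \eqref{eq:subdiff} shows that $\bar y$ minimizes $\Psi(0,\cdot)$. Thus $\Psi(0,\cdot)\ge0$, and
\[
L_B\ge\Psi(\xi,y)-\Psi(\xi,\bar y)\ge-\xi\Lambda(y)=\ell'\xi(\bar y-y)
\]
for some $\ell'\ge\lambda_*$. Together with $L_B\ge0$ this gives (b). In (c), write $x_B^*=\xi^*u$. Then $\xi^*$ is admissible, and the interior point $uf(m^*)$ of $J$ minimizes $\Psi(\xi^*,\cdot)$ on $J$. So zero is a subgradient there, and \eqref{eq:subdiff} yields the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conv}]
Put $L=\sum_BL_B$. Monotonicity gives $\dot m\dot h\le0$ almost everywhere, and $\|\dot h\|\le C$. By Lemma \ref{lem:storage}(a) and \eqref{eq:shadow},
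\[
\dot L\le\dot{\hat m}\dot h-\lambda_*L\le Ce^{-\gamma t}-\lambda_*L.
\]
Hence $L(t)\le Ce^{-C_2t}$ with $C_2=\frac12\min\{\gamma,\lambda_*\}$.

(i) Let $m(t_k)\to m^*$ with $t_k\to\infty$. Along a subsequence each $x_B(t_k)$ converges to some $x_B^*$, and $m^*=\bar m+\sum_Bx_B^*$ by \eqref{eq:shadow}. Optimality is a condition on each state separately. So the strategies from Lemma \ref{lem:storage}(c) can be combined into one strategy $\pi$ that is optimal for $m^*$ and satisfies $\Phi_B(x_B^*,\pi)=0$ for all $B$. By \eqref{eq:sum} we get $m^*Q^\pi=0$, that is $m^*\in\mathcal{E}$.

(ii) Sum Lemma \ref{lem:storage}(b) over the blocks and replace $\hat m$ by $m$ using \eqref{eq:shadow}. For strictly monotone $f$ the estimate shows that $\bar m$ is the only limit point of any trajectory, including the constant ones.

(iii) Let $m$ and $m'$ be trajectories with strategies $\pi(t)$ and $\pi'(t)$. Put $\Delta=m-m'$, $\delta=f(m)-f(m')$ and $E=-\Delta\delta$, so that $E\ge c\|\Delta\|^2$. The Hessian of $U$ is symmetric, and both $\nabla^2U(m)\Delta^\top$ and $\nabla^2U(m')\Delta^\top$ equal $\delta+O(\|\Delta\|^2)$. As the velocities are bounded, $\dot E=-2\dot\Delta\delta+O(\|\Delta\|^2)$. By \eqref{eq:supply},
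\[
\dot\Delta\delta=\Delta Q^{\pi'}\delta+\sum_im_i(Q_i^\pi-Q_i^{\pi'})\delta\ge-C\|\Delta\|^2.
\]
Thus $\dot E\le CE$, and Gronwall's lemma gives uniqueness.
\end{proof}

\section{Non-Convergence for Rates of Higher Order}
\label{sec:nonconv}

In this section we fix a switch $(d,i,b)$ of order $n\ge2$ and write $v=Q_{ib}-Q_{id(i)}$. Let $\bar\pi$ be the strategy that follows $d$, except that in state $i$ it uses $d(i)$ and $b$ with equal probabilities. Put $Q=Q^{\bar\pi}=Q^d+\frac12e_i^\top v$, and let $\bar m$ be the invariant distribution of $Q$. We abbreviate $x=m-\bar m$.

Let $K\subseteq T$ be the smallest $Q^d$-invariant subspace containing $v$, so that $\dim K=n$. A subspace containing $v$ is invariant under $Q^d$ if and only if it is invariant under $Q$. Hence $v,vQ,\dots,vQ^{n-1}$ is a basis of $K$, and we can choose a column vector $\psi$ with
\begin{equation}
\label{eq:psi}
vQ^k\psi=0\quad\text{for }0\le k\le n-2,\qquad vQ^{n-1}\psi=1.
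\end{equation}
The monic characteristic polynomial $\chi$ of $Q$ on $K$ has only roots with negative real parts, so $\chi>0$ on $[0,\infty)$. For $s\ge0$ let $w(s)$ be the unique solution in $T$ of $w(s)(sI-Q)=v$. It lies in $K$ and depends continuously on $s$. From $w(s)Q=sw(s)-v$ and \eqref{eq:psi} we get $w(s)Q^k\psi=s^kw(s)\psi$ for $k<n$, and $w(s)Q^n\psi=s^nw(s)\psi-1$. Since $w(s)\chi(Q)=0$, it follows that
\begin{equation}
\label{eq:transfer}
w(s)Q^k\psi=\frac{s^k}{\chi(s)}\qquad\text{for }0\le k\le n-1.
\end{equation}

We first reduce the game to two strategies. Let $\rho_{ja}=0$ if $\bar\pi_{ja}>0$, and $\rho_{ja}=-N$ otherwise. Let $\Sgn$ be the set-valued sign function, with $\Sgn(0)=[-1,1]$.

\begin{lemma}
\label{lem:two}
Let $f$ be continuous. If $N$ is large enough, then for all $\beta\in(0,1)$ the inclusion \eqref{eq:process} reads
\begin{equation}
\label{eq:relay}
\dot x=xQ+\tfrac12\sigma m_iv,\qquad\sigma\in\Sgn(g(m)),\qquad\text{where }g(m)=w(\beta)f(m).
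\end{equation}
\end{lemma}

\begin{proof}
For $\sigma=\pm1$ let $Q_\sigma=Q+\frac\sigma2e_i^\top v$. These are the generators of the two deterministic strategies that pay no penalty. Put $V^\sigma=(\beta I-Q_\sigma)^{-1}f(m)$. Multiplying $(\beta I-Q_\sigma)V^\sigma=f(m)$ by $w(\beta)$ gives
\[
\big(1-\tfrac\sigma2w_i(\beta)\big)\,vV^\sigma=g(m).
\]
The first factor equals $\det(\beta I-Q_\sigma)/\det(\beta I-Q)$ and is therefore positive. So $vV^\sigma$ has the sign of $g(m)$.

The rows $Q_{ja}$ lie in $T$, where $sI-Q_\sigma$ is invertible for all $s\in[0,1]$. Hence $|Q_{ja}V^\sigma|$ is bounded uniformly in $j,a,\sigma,m$ and $\beta$. Let $N$ exceed twice this bound, and choose $\sigma$ with $\sigma g(m)\ge0$. Then $V^\sigma$ solves \eqref{eq:bellman}, and no penalized action is a maximizer. The set $O_i(m)$ equals $\{b\}$, $\{b,d(i)\}$ or $\{d(i)\}$ according as $g(m)$ is positive, zero or negative. This gives \eqref{eq:relay}.
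\end{proof}

The function $g$ is the incentive to use action $b$. Using this action moves the population in the direction $v$ at first, and in the direction $w(0)$ in the long run. Monotonicity only says that $g$ does not increase in a third direction, namely $w(\beta)$. For a switch of order one the three directions coincide. For higher order, the action can reinforce itself at first and still undermine itself in the long run. Then both strategies point away from the indifference surface at the equilibrium, a sign pattern not covered by \citet[Theorem 5.1]{NeumannMyopic}.

\begin{lemma}
\label{lem:repel}
Suppose that in \eqref{eq:relay} we have $g(m)=xc$ for a column vector $c$ with $w(0)c<0<vc$. Then:
\begin{itemize}
\item[(a)] $\mathcal{E}=\{\bar m\}$, and more than one trajectory starts at $\bar m$.
\item[(b)] A trajectory converging to $\bar m$ satisfies $g(m(t))=0$ for all large $t$.
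\item[(c)] Two trajectories that meet coincide at all earlier times.
\item[(d)] The initial distributions of convergent trajectories form a null set.
\end{itemize}
\end{lemma}

\begin{proof}
At a rest point $m_i>0$ and $x=\frac12\sigma m_iw(0)$. Hence $0\le\sigma g(m)=\frac12\sigma^2m_i\,w(0)c$, which forces $\sigma=0$ and $x=0$. Along a trajectory,
\[
\frac{\mathrm d}{\mathrm dt}g(m)=xQc+\tfrac12\sigma m_i\,vc.
\]
In a small neighbourhood of $\bar m$, therefore, $|g|$ increases at a rate bounded away from zero whenever $g\neq0$. This proves (b). The same formula shows that the solution with $\sigma=1$ starting at $\bar m$ has $g>0$ for small positive times. It can be continued to a trajectory, and this trajectory is not the constant one. This proves (a).

Since $vc>0$, there is an inner product on $T$ with $\langle v,y\rangle=yc$ for all $y\in T$. Indeed, make $v$ orthogonal to $\{y\in T:yc=0\}$ and give it squared length $vc$. Let $|\cdot|$ be the corresponding norm. For two trajectories and $\Delta=m-m'$ we obtain
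\[
\tfrac12\frac{\mathrm d}{\mathrm dt}|\Delta|^2=\big\langle\Delta Q+\tfrac12\sigma'\Delta_iv,\Delta\big\rangle+\tfrac12m_i(\sigma-\sigma')\big(g(m)-g(m')\big)\ge-C|\Delta|^2,
\]
because $\Sgn$ is monotone. Thus $|\Delta(s)|\le e^{C(t-s)}|\Delta(t)|$ for $s\le t$, which proves (c).

In particular, for each integer $k$ the initial point $m(0)$ is a Lipschitz function of $m(k)$. The initial points of trajectories with $g(m(k))=0$ therefore form a Lipschitz image of a subset of an affine space of dimension $S-2$, and this is a null set. The right side of \eqref{eq:relay} is upper semicontinuous with compact convex values, so a trajectory can only converge to a rest point. Now (d) follows from (a) and (b) by taking the union over $k$.
\end{proof}

\begin{theorem}
\label{thm:nonconv}
Let the rates satisfy Assumption \ref{ass} and have order at least two. Then there are $\rho$, a distribution $\bar m$ and a symmetric positive definite matrix $M$ such that the regular game with $f(m)=-M(m-\bar m)^\top$ has the following properties.
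\begin{itemize}
\item[(i)] For every $\beta\in(0,1)$ there is exactly one stationary equilibrium. Its distribution is $\bar m$, and more than one trajectory starts there.
\item[(ii)] For every $\beta\in(0,1)$ and almost every initial distribution, no trajectory of the myopic adjustment process converges.
\item[(iii)] For all sufficiently small $\beta$, every dynamic equilibrium converges to $\bar m$.
\end{itemize}
\end{theorem}

\begin{proof}
Put $\phi=(2I-Q^{n-1})\psi$. By \eqref{eq:psi} and \eqref{eq:transfer},
\[
v\phi=-1,\qquad w(s)\phi=\frac{2-s^{n-1}}{\chi(s)}>0\quad\text{for }s\in[0,1].
\]
Let $M=\phi\phi^\top+\epsilon I$. By compactness we can choose $\epsilon>0$ so small that
\[
vMw(\beta)^\top<0<w(0)Mw(\beta)^\top\qquad\text{for all }\beta\in[0,1].
\]
Choose $\rho$ as in Lemma \ref{lem:two}. Then $g(m)=xc$ with $c=-Mw(\beta)^\top$, and Lemma \ref{lem:repel} gives (i) and (ii). The equilibrium strategy is $\bar\pi$, since $\sigma=0$ at the rest point.

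For (iii) write $|y|_M^2=yMy^\top$. Choose $C_0$, independent of $\beta$, such that $\int_0^\infty|ye^{sQ}|_M^2\dd s\le C_0|y|_M^2$ for all $y\in T$. Let $m(\cdot)$ be a dynamic equilibrium and fix $t\ge0$. An agent may follow the equilibrium strategy until time $t$ and use $\bar\pi$ afterwards. At times $s\ge t$ he then pays no penalty, and his law is $\bar m+\tilde x(s)$ with $\tilde x(s)=x(t)e^{(s-t)Q}$. This deviation is not profitable and $\rho\le0$, so
\[
\int_t^\infty e^{-\beta(s-t)}\big(x(s)-\tilde x(s)\big)Mx(s)^\top\dd s\le0.
\]
The Cauchy--Schwarz inequality yields
\[
\omega(t):=\int_t^\infty e^{-\beta(s-t)}|x(s)|_M^2\dd s\le\int_t^\infty|\tilde x(s)|_M^2\dd s\le C_0|x(t)|_M^2.
\]
Hence $\dot\omega=\beta\omega-|x|_M^2\le(\beta-1/C_0)\omega$. For $\beta<1/C_0$ we get $\omega(t)\to0$. As $x$ is Lipschitz, this implies $x(t)\to0$.
\end{proof}

If we allow non-quadratic potentials and do not insist on a unique equilibrium, then a switch of order $n$ supports arbitrary dynamics of order $n-1$.

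\begin{theorem}
\label{thm:any}
Let the rates satisfy Assumption \ref{ass} and have a switch of order $n\ge2$. Let $\beta\in(0,1)$, $R>0$ and $\Gamma\in C^\infty(\R^{n-1})$. Then there are a regular game, an affine function $Z:\PS\to\R$ and $\tau>0$ with the following property. For every solution $\zeta:[0,\infty)\to\R$ of
\[
\zeta^{(n-1)}=\Gamma\big(\zeta,\zeta',\dots,\zeta^{(n-2)}\big)
\]
with $|\zeta^{(k)}|\le R$ for $0\le k\le n-2$, there is an initial distribution from which exactly one trajectory starts, and this trajectory satisfies $Z(m(t))=\zeta(\tau t)$. It is constant if $\zeta$ is constant. In particular, $\Gamma=0$ gives a regular game with a continuum of equilibrium distributions.
\end{theorem}

The idea is that any smooth function with negative derivative in the direction $w(\beta)$ is the incentive $g$ of a regular game. We choose $g$ such that the process slides along $\{g=0\}$ in the prescribed way.

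\begin{proof}
After changing $\Gamma$ outside $[-R,R]^{n-1}$ we may assume that it has compact support. We number its arguments $0,\dots,n-2$. Put $z_k=xQ^k\psi$. By \eqref{eq:psi}, the functions $z_0,\dots,z_{n-1}$ are linear coordinates on $K$. For $\epsilon,\tau\in(0,1)$ define on $\R^S$
\[
g(m)=\epsilon\tau^{n-1}\,\Gamma\Big(\frac{z_0}{\epsilon},\frac{z_1}{\epsilon\tau},\dots,\frac{z_{n-2}}{\epsilon\tau^{n-2}}\Big)-z_{n-1}.
\]
By \eqref{eq:transfer}, its derivative in the direction $w=w(\beta)$ is
\[
\frac1{\chi(\beta)}\Big(\sum_{k=0}^{n-2}\tau^{n-1-k}\beta^k\,\partial_k\Gamma-\beta^{n-1}\Big).
\]
We fix $\tau$ so small that this is at most $-\beta^{n-1}/(2\chi(\beta))$ everywhere, for all $\epsilon$. Decompose $x=x^\perp+sw$ orthogonally and put
\[
U(m)=\int_0^sg(\bar m+x^\perp+rw)\dd r-\Theta\|x^\perp\|^2.
\]
Then $w\nabla U=g$, so the second derivative of $U$ in the direction $w$ is uniformly negative. The second derivatives of the integral are bounded on $\PS$. By the Schur complement criterion, the Hessian of $U$ is negative definite on $\PS$ once $\Theta=\Theta(\epsilon)$ is large. With $f=\nabla U$ and $\rho$ from Lemma \ref{lem:two} we obtain a regular game whose process is \eqref{eq:relay} with the above $g$.

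By \eqref{eq:psi}, every trajectory satisfies $\dot z_k=z_{k+1}$ for $k\le n-2$ and
\[
\frac{\mathrm d}{\mathrm dt}g(m)=\sum_{k=0}^{n-2}\tau^{n-1-k}\,\partial_k\Gamma\;z_{k+1}-z_n-\tfrac12\sigma m_i.
\]
All terms except the last are $O(\|x\|)$, uniformly in $\epsilon$. So there is $\eta>0$, independent of $\epsilon$, such that $|g|$ is non-increasing while $\|x\|<\eta$. We also take $\eta<\min_j\bar m_j$.

Given $\zeta$, let $x^\zeta(t)\in K$ have the coordinates $z_k=\epsilon\tau^k\zeta^{(k)}(\tau t)$ for $0\le k\le n-1$. Then $g(\bar m+x^\zeta(t))=0$. We fix $\epsilon$ so small that $\|x^\zeta(t)\|\le\eta/2$ for all $t$ and all $\zeta$ as in the statement. Consider any trajectory starting at $\bar m+x^\zeta(0)$. By \eqref{eq:relay} it stays in $\bar m+K$, and it satisfies $g=0$ as long as $\|x\|<\eta$. During this time $(z_0,\dots,z_{n-2})$ solves a smooth system of ordinary differential equations, which the coordinates of $x^\zeta$ also solve. Hence $x=x^\zeta$ during this time. So $\|x\|$ never reaches $\eta$, and $x=x^\zeta$ for all times. The claim follows with $Z=z_0/\epsilon$.
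\end{proof}

The general constructions use action costs and a coupling that need not be local. For narrower classes of rewards more rates may be harmless, and we do not classify these. Non-convergence does, however, already occur for plain congestion in three states.

\begin{example}
Let $\mathcal{S}=\{0,1,2\}$. Customers wait in state $0$. They direct their search mainly to provider $1$, who connects quickly but is unreliable, or mainly to provider $2$, who is slower but more reliable:
\[
Q_{\cdot\cdot1}=\begin{pmatrix}-6&5&1\\6&-6&0\\1&0&-1\end{pmatrix},\qquad
Q_{\cdot\cdot2}=\begin{pmatrix}-4&1&3\\6&-6&0\\1&0&-1\end{pmatrix}.
\]
There are no action costs, and only the waiting state is congested: $\rho=0$ and $f(m)=(\frac27-m_0,0,0)^\top$. The action has no effect in states $1$ and $2$, so \eqref{eq:relay} holds without penalties. We find
\[
v=(2,-4,2),\qquad\bar m=\tfrac17(2,1,4),\qquad w_0(s)=\frac{2s-8}{s^2+12s+21}.
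\]
Thus $g(m)=xc$ with $c=-w_0(\beta)e_0^\top$, and $w(0)c<0<vc$ for all $\beta\in(0,1)$. By Lemma \ref{lem:repel}, $\bar m$ is the only equilibrium distribution, and a convergent trajectory eventually stays on the line $x_0=0$. Along this line \eqref{eq:relay} reduces to $\dot x=4x$. Hence a convergent trajectory is eventually equal to $\bar m$, and by Lemma \ref{lem:repel}(c) it is equal to $\bar m$ from the start. In this market myopic customers converge to the equilibrium only if they are already there.
\end{example}

\appendix
\section{Appendix}
\label{app}

\begin{proof}[Proof of Lemma \ref{lem:mixing}]
Let $\underline q\in(0,1]$ be a lower bound for the positive rates and let $\bar q=\max_{i,a}|Q_{iia}|$. For every non-empty proper subset $\mathcal{C}\subset\mathcal{S}$ there is a state outside $\mathcal{C}$ from which every action leads into $\mathcal{C}$ at a positive rate. Otherwise the complement of $\mathcal{C}$ would be closed under some $d\in D^s$, contrary to Assumption \ref{ass}. Given a state $j$, we can therefore list the states as $j=i_0,i_1,\dots,i_{S-1}$ such that, for $k\ge1$, every action leads from $i_k$ into $\{i_0,\dots,i_{k-1}\}$ at a total rate of at least $\underline q$.

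Fix $s\ge1$. For $t\in[0,1]$ let $p_i(t)$ be the probability of being in $j$ at time $s$ when starting in $i$ at time $s-t$. The backward equation $\dot p=Q^{\pi(s-t)}p$ gives $p_j(t)\ge e^{-\bar qt}$ and
\[
\dot p_{i_k}\ge-\bar q\,p_{i_k}+\underline q\min_{l<k}p_{i_l}\qquad\text{for }k\ge1.
\]
By induction, $p_{i_k}(t)\ge e^{-\bar qt}(\underline qt)^k/k!$. So every transition probability over an interval of length one is at least $\delta=e^{-\bar q}\underline q^{S-1}/(S-1)!$. A stochastic matrix whose entries are all at least $\delta$ contracts the $\ell^1$-norm on $T$ by the factor $1-S\delta$, and no stochastic matrix increases this norm. The claim follows.
\end{proof}

\end{document}
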